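# Complexity of a bundle method for lower-C¹ programs, with matching lower bounds for Hölder moduli

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a program with lower-$C^1$ objective and constraint, a feasible starting point and a bounded level set, the proximal bundle algorithm of Dao and Noll is known to accumulate only at critical points. Under the same hypotheses, we bound the number of oracle calls, null steps included, which it needs to come close to an $\varepsilon$-approximate Fritz John point. The program enters the bound only through a subgradient bound $L$, the initial gap $\Delta$, and a modulus $\omega$ of nonconvexity. If $\omega$ grows at least like a power, a restarted version comes within distance $\omega^{-1}(\varepsilon)$ of such a point in $O(\Delta L^2/(\varepsilon^3\omega^{-1}(\varepsilon)))$ calls as $\varepsilon\to0$. For these moduli, and in unrestricted dimension, we prove that no deterministic or randomized method with a local oracle has a better order. In particular, the complexity for $\omega(t)=\rho t^\alpha$, $0<\alpha\leqslant1$, is $\Theta(\Delta L^2\rho^{1/\alpha}\varepsilon^{-3-1/\alpha})$. The upper bounds apply to Hankel norm minimization over compact sets of stable systems.

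**Keywords** Bundle method · lower-$C^1$ function · downshifted tangents · oracle complexity · lower bound · Hankel norm

## 1 Introduction

Tuning a system so as to reduce its Hankel norm leads to a constrained program which is neither smooth nor convex. Dao and Noll [7] solve such programs by a proximal bundle algorithm. Their main result [7, Theorem 1] says that for lower-$C^1$ data and a bounded level set, all accumulation points of the serious iterates are critical. It gives no information on the work needed to reach a given accuracy.

This paper replaces the asymptotic statement by a finite one. Every lower-$C^1$ function has, on bounded sets, a modulus $\omega$ which measures how far its tangents can rise above its graph. In terms of $\omega$, we prove three results for feasible starting points.

- The algorithm of [7], with arbitrary parameters, obeys an explicit bound on serious and null steps in which the dimension does not appear (Theorem 1). Criticality of the accumulation points follows.
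- Restarting it with doubled parameters gives a bound of better order for $\omega(t)=\rho t^\alpha$, $\alpha<1$. The restart works for every modulus and uses no knowledge of it (Theorem 2).
- If $\omega$ grows at least like a power, the second bound is optimal up to a constant factor for small tolerances, among all randomized methods in unrestricted dimension (Theorem 3, Corollary 2).

The convergence theory of downshifted tangents in [17], and its extensions to upper-$C^1$ data in [5, 6], are asymptotic. Rates are known for weakly convex functions, that is, for linear $\omega$. There the order $\varepsilon^{-4}$ is obtained in [8] for subgradient methods, in [14] for bundle methods, and in [10] with functional constraints. See [1, 20] for the weakly convex theory under error bounds or the Kurdyka–Łojasiewicz inequality. At the other extreme, for general Lipschitz functions, Kornowski and Shamir [13] show that getting close to an approximately critical point admits no dimension-free bound. The weaker goal of an $(r,\varepsilon)$-stationary point in the sense of Goldstein can be reached by a randomized method with about $\Delta L^2/(r\varepsilon^3)$ calls [21], and Kornowski [12] has recently proved a lower bound of that order. Our results concern the classes between these extremes, which include the lower-$C^{1,\alpha}$ functions of [4]. We know of no earlier matching bounds for them. We claim no priority for the order $\varepsilon^{-4}$ when $\omega$ is linear.

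Several tools are borrowed. Null steps are counted as in the convex theory [11, 9]. Majorizing a Hölder term by a quadratic plus a constant is the device behind Nesterov's universal methods [16]. The lower bound uses the maximum of coordinates of [15], randomly rotated chains as in [2], and consecutive blocks of about $(L/\varepsilon)^2$ coordinates as in [12]. The new element is a binary tree which links the blocks and keeps the nonconvexity small on all length scales at once. It was suggested by Whitney's arc of critical points [19].

Sections 2 and 3 describe the problem class and the algorithm. The upper bounds are proved in Sects. 4 and 5. Section 6 constructs the hard functions, from which Sect. 7 derives the lower bound. Section 8 returns to the Hankel norm.

### Notation

Vectors carry the Euclidean norm, $\mathbb B(x,r)$ is a closed ball, and $u_+$ is the componentwise positive part. For $P\succ0$ we put $\|d\|_P^2=d^\top Pd$. The symbol $\partial$ denotes the Clarke subdifferential [3], and $\partial_1$ refers to the first variable. Logarithms have base 2.

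## 2 Lower-C¹ programs

We study the program

$$\text{minimize } f(x)\quad\text{subject to } h(x)\leqslant0,\tag{1}$$

where $f,h:\mathbb R^n\to\mathbb R$ are lower-$C^1$ and a feasible point $x^1$ is given. One *oracle call* at $y$ returns $f(y)$, $h(y)$ and one subgradient of each function. At a feasible point $x$, the progress function of [7] is

$$F(y,x)=\max\{f(y)-f(x),\,h(y)\}.$$

By [7, Lemma 3], $0\in\partial_1F(x,x)$ holds exactly when $x$ is a Fritz John point, that is, when $0\in(1-\lambda)\partial f(x)+\lambda\partial h(x)$ for some $\lambda\in[0,1]$ with $\lambda h(x)=0$.

**Definition 1** A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. A locally Lipschitz function $\varphi$ *has modulus $\omega$* on a set $\Omega$ if

$$\varphi(z)\geqslant\varphi(y)+g^\top(z-y)-\omega(\|z-y\|)\|z-y\|\tag{2}$$

for all $y,z\in\Omega$ and $g\in\partial\varphi(y)$.

By concavity, $\omega(t)/t$ is nonincreasing. If $f$ and $h$ have modulus $\omega$, then so does $F(\cdot,x)$, because its subgradients are convex combinations of subgradients of the active branches.

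A lower-$C^1$ function is locally of the form $\varphi=\max_{\xi\in\Xi}\varphi_\xi$, with $\Xi$ compact and with $\varphi_\xi(y)$ and $\nabla\varphi_\xi(y)$ jointly continuous. Then $\partial\varphi(y)$ is the convex hull of the active gradients [18, Theorem 10.31]. Applying the mean value theorem to the active $\varphi_\xi$ gives the following fact.

**(M)** If $\|\nabla\varphi_\xi(y)-\nabla\varphi_\xi(z)\|\leqslant\omega(\|y-z\|)$ for all $\xi$ and all $y,z$ in an open convex set where the representation holds, then $\varphi$ has modulus $\omega$ on that set.

Subgradients of a nonsmooth function need not be small near a critical point. We therefore measure accuracy by the distance to an approximate Fritz John point.

**Definition 2** Let $\varepsilon,r>0$. A point $x$ is *$(\varepsilon,r)$-critical* if there are a feasible $z\in\mathbb B(x,r)$ and $\lambda\in[0,1]$ with

$$\operatorname{dist}\big(0,(1-\lambda)\partial f(z)+\lambda\partial h(z)\big)\leqslant\varepsilon,\qquad\lambda=0\ \text{ if } h(z)<-\varepsilon r.\tag{3}$$

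This property persists when $\varepsilon$ or $r$ is increased. Since subdifferentials are locally bounded with closed graphs, a limit of $(\varepsilon_i,r_i)$-critical points with $\varepsilon_i,r_i\to0$ is a Fritz John point.

*Remark 1* Passing to Karush–Kuhn–Tucker conditions requires a constraint qualification. Suppose that subgradients of $f$ have norm at most $L$, and that those of $h$ have norm at least $\beta\geqslant2\varepsilon$ wherever $-\varepsilon r\leqslant h\leqslant0$. Then (3) gives $\lambda\beta\leqslant\varepsilon+(1-\lambda)L$, so $1-\lambda\geqslant\beta/(2\beta+2L)$. Dividing by $1-\lambda$ yields a Karush–Kuhn–Tucker residual of at most $2\varepsilon(1+L/\beta)$ at $z$.

## 3 Proximal bundle algorithm

We recall [7, Algorithm 1]. Let $x$ be the current serious iterate. The *cut* at $y$ with $g\in\partial_1F(y,x)$ is the affine function

$$m(\cdot)=\min\{F(y,x)+g^\top(x-y),\,-c\|y-x\|^2\}+g^\top(\cdot-x).\tag{4}$$

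A cut at $y=x$ is called an exactness plane.

---

**Algorithm 1** Bundle algorithm of [7]

**Parameters:** $0<\gamma<\widetilde\gamma<\Gamma<1$, $\;c,\delta,\tau_1^\sharp>0$, $\;0<q<T\leqslant\infty$. Start with $j=1$.

▷ **Step 1** (New inner loop). Put $x=x^j$ and $k=1$. Choose a symmetric $Q_j$ with $-qI\preceq Q_j\preceq qI$. Let $\tau_1=\max\{\tau_j^\sharp,\delta-\lambda_{\min}(Q_j)\}$, and let $\phi_1$ be an exactness plane.

▷ **Step 2** (Trial point). Let $y^k$ minimize $\phi_k+\frac12\|\cdot-x\|_{P_k}^2$, where $P_k=Q_j+\tau_kI$. Put $d_k=y^k-x$ and $v_k=-\phi_k(y^k)-\frac12d_k^\top Q_jd_k$. Stop if $v_k=0$.

◇ **Step 3** (Acceptance). Call the oracle at $y^k$. If $F(y^k,x)\leqslant-\gamma v_k$, make the serious step $x^{j+1}=y^k$. In that case let $\tau_{j+1}^\sharp$ be $\min\{T,\tau_k/2\}$ if $F(y^k,x)\leqslant-\Gamma v_k$ and $\min\{T,\tau_k\}$ otherwise, increase $j$, and go to Step 1.

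▷ **Step 4** (Null step). Let $m_k$ be a cut at $y^k$. Form the aggregate plane $m_k^*=\phi_k(y^k)+g_k^{*\top}(\cdot-y^k)$, where $g_k^*=-P_kd_k$. Let $\phi_{k+1}$ be the maximum of $\phi_1$, $m_k$, $m_k^*$ and any selection of the planes of $\phi_k$.

◇ **Step 5** (Proximity control). Put $\tau_{k+1}=2\tau_k$ if $m_k(y^k)+\frac12d_k^\top Q_jd_k\leqslant-\widetilde\gamma v_k$, and $\tau_{k+1}=\tau_k$ otherwise. Increase $k$ and go to Step 2.

---

In [7] the method also stops when $0\in\partial_1F(x^j,x^j)$. That test needs the whole subdifferential, and keeping it could only end the run earlier at a Fritz John point. We allow any $\delta>0$. An *iteration* is one pass from Step 2 onward, and it costs at most one oracle call.

The plane $m_k^*$ is defined at every iteration. By the optimality condition in Step 2, it is a convex combination of planes of $\phi_k$, hence of cuts from the current inner loop. Thus $e_k:=-m_k^*(x)\geqslant0$. Let $-\psi_k$ be the optimal value in Step 2. Direct calculation gives

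$$\psi_k=e_k+\tfrac12\|d_k\|_{P_k}^2=e_k+\tfrac12\|g_k^*\|_{P_k^{-1}}^2,\qquad v_k=\psi_k+\tfrac{\tau_k}2\|d_k\|^2,\tag{5}$$

and, for all $y$,

$$m_k^*(y)+\tfrac12\|y-x\|_{P_k}^2=-\psi_k+\tfrac12\|y-y^k\|_{P_k}^2.\tag{6}$$

We always have $P_k\succeq\delta I$. A serious step preserves feasibility and lowers $f$ by at least $\gamma v_k$.

Our upper bounds use the following hypothesis.

**(H)** We have $f(x^1)-\inf\{f(x):h(x)\leqslant0\}\leqslant\Delta$. On a set $\Omega$ containing all trial points and all balls $\mathbb B(x^j,1)$, the functions $f$ and $h$ have modulus $\omega$ and subgradients of norm at most $L$.

It is implied by the hypotheses of [7, Theorem 1].

**Lemma 1** *Suppose $X=\{x:h(x)\leqslant0,\ f(x)\leqslant f(x^1)\}$ is bounded. Then (H) holds for some $\Delta,L,\omega$ and a ball $\Omega$, which depend only on $f,h,x^1$ and a lower bound for $\delta$.*

*Proof* The gap is finite because $X$ is compact, and all serious iterates lie in $X$. Let $L'$ bound the subgradients of $f$ and $h$ on $X$. From $\phi_k\geqslant\phi_1$ and $\psi_k\geqslant0$ we get $\frac\delta2\|d_k\|^2\leqslant L'\|d_k\|$. Hence a fixed ball $\Omega$ contains the required points. Let $L$ bound the subgradients on $\Omega$.

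Let $\omega_0(t)$ be the supremum of $[\varphi(y)+g^\top(z-y)-\varphi(z)]_+/\|z-y\|$ over $\varphi\in\{f,h\}$, $g\in\partial\varphi(y)$, and $y,z\in\Omega$ with $0<\|z-y\|\leqslant t$. Then $\omega_0\leqslant2L$. Cover $\Omega$ by finitely many open balls on whose closures $f$ and $h$ have representations as maxima. Uniform continuity of the gradients in these representations gives $\omega_0(t)\to0$ as $t\to0$. The least concave majorant of $\omega_0$ therefore also tends to $0$. Adding $t$ to it produces a modulus. □

## 4 Complexity of the algorithm

Throughout this section we assume (H). Given $\varepsilon,r>0$, we consider the computable test

$$e_k\leqslant e_0:=\min\{cr^2,\varepsilon r/16\}\quad\text{and}\quad\|g_k^*\|\leqslant\varepsilon/4.\tag{7}$$

We put $\theta=\widetilde\gamma-\gamma$ and

$$\overline\tau=\max\Big\{\tau_1^\sharp,\ q+\delta,\ \frac{8c+4q}\theta,\ \frac{\varepsilon^2}{64e_0}\Big\},\qquad\underline\tau=\min\{\tau_1^\sharp,T\}.\tag{8}$$

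The first two lemmas need a radius adapted to the modulus, namely

$$r\leqslant1,\qquad\omega(r)\leqslant\theta\varepsilon/32.\tag{9}$$

**Lemma 2** *Assume (9). If an iteration at the serious iterate $x$ passes test (7), then $x$ is $(\varepsilon,r)$-critical.*

*Proof* Write $m_k^*$ as a convex combination, with weights $\lambda_i$, of cuts at points $y_i$, and put $t_i=\|y_i-x\|$. By (4) and (7),

$$c\sum_i\lambda_it_i^2\leqslant e_k\leqslant cr^2.$$

Let $z\in\mathbb B(x,r)$. A cut lies below the corresponding tangent. By (2), the $i$th cut therefore exceeds $F(\cdot,x)$ at $z$ by at most

$$(r+t_i)\,\omega(r+t_i)\leqslant\frac{\omega(r)}r(r+t_i)^2\leqslant\frac{2\omega(r)}r(r^2+t_i^2).$$

Averaging gives

$$F(z,x)\geqslant-e_k-r\|g_k^*\|-4r\omega(r)>-\varepsilon r.$$

Consequently $F(\cdot,x)+\varepsilon\|\cdot-x\|$ is positive on the boundary of $\mathbb B(x,r)$. It vanishes at $x$, so its minimum over the ball is attained at an interior point $z$. There $F(z,x)\leqslant0$, so $z$ is feasible, and $\operatorname{dist}(0,\partial_1F(z,x))\leqslant\varepsilon$. If the branch $h$ is active at $z$, then $h(z)=F(z,x)>-\varepsilon r$. The subdifferential rule for a maximum now gives (3). □

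**Lemma 3** *Assume (9). If an iteration fails test (7) and doubles $\tau_k$, then $\tau_{k+1}\leqslant\overline\tau$.*

*Proof* We may assume $\tau_k>(4c+2q)/\theta$. Put $t=\|d_k\|$. By (2) and (4),

$$m_k(y^k)\geqslant F(y^k,x)-t\omega(t)-ct^2.$$

At a null step $F(y^k,x)>-\gamma v_k$. The doubling condition thus implies

$$\theta v_k<t\omega(t)+(c+q/2)t^2.$$

In particular $t>0$. By (5) we have $v_k\geqslant\tau_kt^2/2$, so the last term is at most $\theta v_k/2$. We obtain

$$e_k\leqslant v_k\leqslant2t\omega(t)/\theta,\qquad\tau_kt\leqslant4\omega(t)/\theta.$$

Let $r_1=16e_0/\varepsilon\leqslant r$. If $t\leqslant r_1$, then (9) gives $e_k\leqslant e_0$ and $\|g_k^*\|\leqslant2\tau_kt\leqslant\varepsilon/4$, so the test would be passed. Hence $t>r_1$, and

$$\tau_k\leqslant\frac{4\omega(r_1)}{\theta r_1}\leqslant\frac\varepsilon{8r_1}=\frac{\varepsilon^2}{128e_0}\leqslant\frac{\overline\tau}2.\qquad\square$$

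The next lemma does not require (9).

**Lemma 4** *Suppose the first $N$ iterations of a run all fail test (7) and have $\tau_k\leqslant\overline\tau$. Let $\Delta'$ be the decrease of $f$ achieved by their serious steps. Then $N\leqslant\mathcal N(\Delta')$, where*

$$\mathcal N(\Delta')=\Big(1+\frac{64\,\overline\tau\Delta'}{\gamma\varepsilon^2}\Big)\Big(2+\log\frac{\overline\tau}{\underline\tau}+\frac{512\,\overline\tau L^2}{(1-\widetilde\gamma)^2\delta\varepsilon^2}\Big).\tag{10}$$

*Proof* 1. Since $P_k\preceq2\overline\tau I$, failure of (7) together with (5) gives

$$v_k\geqslant\psi_k>\min\Big\{e_0,\frac{\varepsilon^2}{64\overline\tau}\Big\}=\frac{\varepsilon^2}{64\overline\tau}=:v_0.\tag{11}$$

So there are $J\leqslant\Delta'/(\gamma v_0)$ serious steps among the $N$ iterations, which belong to at most $J+1$ inner loops. Set aside the last of these iterations in each loop. The remaining ones are null steps whose successors are also among the $N$ iterations.

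2. At any null step, $\phi_{k+1}\geqslant m_k^*$ and $P_{k+1}\succeq P_k$, so (6) gives $\psi_{k+1}\leqslant\psi_k$. If $\tau_k$ is not doubled, Step 5 shows that

$$(m_k-m_k^*)(y^k)>(1-\widetilde\gamma)v_k\geqslant(1-\widetilde\gamma)\psi_k.$$

For $\mu\in[0,1]$ we have $\phi_{k+1}\geqslant m_k^*+\mu(m_k-m_k^*)$, and the slope of $m_k-m_k^*$ has norm at most $2L$. Using (6) and minimizing over $y$, we find

$$\psi_{k+1}\leqslant\psi_k-\mu(1-\widetilde\gamma)\psi_k+2\mu^2L^2/\delta.$$

From $\phi_k\geqslant\phi_1$ we get $\psi_k\leqslant L^2/(2\delta)$. The choice $\mu=(1-\widetilde\gamma)\delta\psi_k/(4L^2)$ is therefore admissible, and it yields

$$\frac1{\psi_{k+1}}\geqslant\frac1{\psi_k}+\frac{(1-\widetilde\gamma)^2\delta}{8L^2}.$$

By (11), each loop has at most $8L^2/((1-\widetilde\gamma)^2\delta v_0)$ remaining null steps without doubling.

3. Each loop has at most $\log(\overline\tau/\underline\tau)$ remaining doublings with $\tau_k\geqslant\underline\tau$. To count the others, follow the integer $\max\{0,\lceil\log(\underline\tau/\tau_k)\rceil\}$ along the run. It starts at $0$, can increase only at a serious step, and then by at most one. It drops by one at each doubling with $\tau_k<\underline\tau$. There are thus at most $J$ such doublings. Adding the counts proves the lemma. □

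We can now give the finite version of [7, Theorem 1].

**Theorem 1** *Assume (H), and let $\varepsilon,r>0$ satisfy (9). Then Algorithm 1 has the following properties.*

*(i) After at most $\mathcal N(\Delta)$ failed iterations, null steps included, test (7) is passed. The serious iterate at that moment is feasible and $(\varepsilon,r)$-critical.*

*(ii) If $T<\infty$, then at most $64\max\{\overline\tau,T\}\Delta/(\gamma\varepsilon^2)$ serious iterates of the entire run are not $(\varepsilon,r)$-critical.*

*Proof* A serious step never makes $\tau_{j+1}^\sharp$ larger than $\tau_k$, and $\delta-\lambda_{\min}(Q_j)\leqslant\overline\tau$. By Lemma 3, we thus have $\tau_k\leqslant\overline\tau$ up to and including the first iteration which passes (7). The algorithm cannot stop earlier, since $v_k=0$ implies (7). Lemmas 4 and 2 give (i).

For (ii), let $x^j$ not be $(\varepsilon,r)$-critical. By Lemma 2, all iterations of its inner loop fail (7). This loop is finite, by (i) applied to the run starting at $x^j$ with memory element $\tau_j^\sharp$. By Lemma 3, $\tau_k\leqslant\max\{\overline\tau,T\}$ throughout the loop. As in (11), the closing serious step lowers $f$ by at least $\gamma\varepsilon^2/(64\max\{\overline\tau,T\})$. The total decrease is at most $\Delta$. □

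*Remark 2* Keep the program and the parameters fixed, put $r=\omega^{-1}(\theta\varepsilon/32)$, and let $\varepsilon\to0$. Concavity gives $r=O(\varepsilon)$, so $\overline\tau=O(\varepsilon^2/r^2)$ and $\mathcal N(\Delta)=O(r^{-4})$. For $\omega(t)=\rho t^\alpha$ this is $O(\varepsilon^{-4/\alpha})$.

The asymptotic result of [7] is recovered for all $T\leqslant\infty$.

**Corollary 1** *Under (H), every accumulation point $x^*$ of the serious iterates satisfies $0\in\partial_1F(x^*,x^*)$.*

*Proof* Otherwise there are $\varepsilon,r$ satisfying (9) and a ball centered at $x^*$ which contains no $(\varepsilon,r)$-critical point. Test (7) fails at all serious iterates in this ball. If $e_k>e_0$, then (5) gives $v_k\geqslant\sqrt{2\delta e_0}\,\|d_k\|$. If $\|g_k^*\|>\varepsilon/4$, then $v_k\geqslant\varepsilon\|d_k\|/(8+16q/\delta)$, since $P_k$ has condition number at most $1+2q/\delta$. The serious steps which start in the ball therefore have finite total length. As $x^*$ is an accumulation point, the iterates eventually stay in the ball. This contradicts Theorem 1(i), applied to the tail of the run. □

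## 5 A restarted algorithm

The bound (10) takes a better form when $c$ and $\delta$ are of size $\varepsilon/r$. The right radius depends on $\omega$, which is rarely known. We therefore halve the radius from stage to stage.

---

**Algorithm 2** Restarted bundle algorithm

**Parameters:** $\varepsilon,c_0>0$, and $\gamma,\widetilde\gamma,\Gamma$ as before. Start at $x^1$ with $s=0$.

▷ **Step 1** (Scale). Put $r_s=\varepsilon/(2^sc_0)$, $\;c=\delta=q=\tau_1^\sharp=2^sc_0$, and $T=\infty$.

▷ **Step 2** (Stage). Run Algorithm 1 from the current point. Interrupt it, before the oracle call, at the first iteration which passes (7) with $r=r_s$ or has $\tau_k>12c/\theta$.

▷ **Step 3** (Output). Report the current serious iterate as $\widehat x^s$. Increase $s$ and go to Step 1.

---

Since $\delta\geqslant c_0$ at all stages, Lemma 1 provides data in (H) which do not depend on $\varepsilon$ or $s$.

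**Theorem 2** *Assume (H) for the run of Algorithm 2. For $0<r\leqslant1$ put*

$$r_*=\min\{r,\ \varepsilon/c_0,\ \omega^{-1}(\theta\varepsilon/32)\},\qquad S=\lceil\log(\varepsilon/(c_0r_*))\rceil.$$

*Then every stage is finite, and all $\widehat x^s$ with $s\geqslant S$ are feasible and $(\varepsilon,r)$-critical. The point $\widehat x^S$ is reported after at most*

$$K\Big(1+\frac{L^2}{\varepsilon^2}\Big)\Big(1+S+\frac\Delta{\varepsilon r_*}\Big)\tag{12}$$

*oracle calls, where $K$ depends only on $\gamma$ and $\widetilde\gamma$.*

*Proof* At stage $s$ we have $c=\varepsilon/r_s$. Hence $e_0=\varepsilon r_s/16$, $\overline\tau=12c/\theta$ and $\underline\tau=\delta=c$. All iterations before the interruption satisfy the hypotheses of Lemma 4. The stage is thus finite. If it lowers $f$ by $\Delta_s$, it uses at most

$$\Big(1+\frac{768\,\Delta_s}{\gamma\theta\varepsilon r_s}\Big)\Big(2+\log\frac{12}\theta+\frac{6144\,L^2}{(1-\widetilde\gamma)^2\theta\varepsilon^2}\Big)$$

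calls. We have $\sum_s\Delta_s\leqslant\Delta$, and $r_s\geqslant r_*/2$ for $s\leqslant S$. Summing over these stages, and adding the call at $x^1$, gives (12).

For $s\geqslant S$ the radius $r_s\leqslant r_*$ satisfies (9). As in the proof of Theorem 1, $\tau_k$ then stays at most $\overline\tau$, so the stage ends by passing (7). By Lemma 2, $\widehat x^s$ is $(\varepsilon,r_s)$-critical, hence $(\varepsilon,r)$-critical. □

## 6 A family of hard functions

In this section we construct functions whose coordinates can only be discovered in a prescribed order. In the usual chains, which are sums of $M$ similar terms, the gradient can change by about $\sqrt M$ over a distance $\sqrt M$. This is too much for a modulus $t^\alpha$ with $\alpha<1$. We replace the sum by an average over the paths of a binary tree, whose higher levels vary on longer scales.

Throughout, $K$ denotes absolute constants and $K_\alpha$ constants depending only on $\alpha\in(0,1]$.

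### 6.1 The tree

Put $a=120$ and $D_k=2^k(1+k/8)^{-3}$ for $k\geqslant0$. Then

$$D_0=1,\qquad1.4\leqslant\frac{D_{k+1}}{D_k}\leqslant2,\qquad\sum_{j>k}\frac1{D_j}\leqslant\frac{2.5}{D_k}.\tag{13}$$

We fix two nondecreasing $C^2$ functions on $\mathbb R$.

- The function $\sigma$ equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and $\sigma(1+t)=10t^3-15t^4+6t^5$ for $t\in[0,1]$. We have $\sigma'\leqslant2$. Convexity on $[1,\frac32]$ and concavity on $[\frac32,2]$ give $\sigma'\geqslant\min\{\sigma,1-\sigma\}$.
- The function $\eta$ vanishes on $(-\infty,\frac12]$, has derivative $1$ on $[1,4a]$, is constant on $[5a,\infty)$, and satisfies $\eta\leqslant5a$.

Let $m\geqslant1$ and $M=2^m$. An *interval of height* $k\in\{0,\dots,m\}$ is a set $I=\{(j-1)2^k+1,\dots,j2^k\}\subset\{1,\dots,M\}$. The interval of height $m$ is the *root*. For $k\geqslant1$, let $I^-$ and $I^+$ be the lower and upper halves of $I$, and call $\max I^-$ the *gate* of $I$. Each $i<M$ is the gate of exactly one interval.

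For $w\in\mathbb R^M$ and $I$ of height $k$ put

$$\eta_I(w)=D_k\,\eta\Big(\frac{w_{\max I}}{D_k}\Big),\qquad\sigma_I(w)=\sigma\Big(\frac{w_{\max I^-}}{aD_k}\Big)\quad(k\geqslant1).$$

Terms containing $\sigma_I$ are omitted when $k=0$. Define weights by

$$\pi_{\rm root}=1,\qquad\pi_{I^-}=(1-\sigma_I)\pi_I,\qquad\pi_{I^+}=\sigma_I\pi_I,$$

and write $p_i=\pi_{\{i\}}$ and $p=(p_1,\dots,p_M)$. One may think of a walk down the tree which moves from $I$ to $I^+$ with probability $\sigma_I$.

Next put $V_0=5a$, $W_k=V_{k-1}+akD_k$ and $V_k=V_{k-1}+W_k+5aD_k$. Then $V_k=2V_{k-1}+a(k+5)D_k$. Since $\sum_k(k+5)2^{-k}D_k<\infty$, we have $V_k\leqslant K2^k$. Let $R_I=\eta_I$ at height $0$, and at height $k\geqslant1$ let

$$R_I=\eta_I+(1-\sigma_I)R_{I^-}+\sigma_I\,(W_k+R_{I^+}).\tag{14}$$

By induction, $0\leqslant R_I\leqslant V_k$. We put $R=R_{\rm root}$.

**Lemma 5** *Fix a height $k$. For each interval $I$ of this height let $\varphi_I$ be a $C^2$ function with $0\leqslant\varphi_I\leqslant\beta_0$, $\|\nabla\varphi_I\|\leqslant\beta_1$ and $\|\nabla^2\varphi_I\|\leqslant\beta_2$. Then $\varphi=\sum_I\pi_I\varphi_I$ satisfies*

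$$\|\nabla\varphi\|\leqslant\beta_1+\frac{\beta_0}{24D_k},\qquad\|\nabla^2\varphi\|\leqslant\beta_2+K\Big(\frac{\beta_1}{D_k}+\frac{\beta_0}{D_k^2}\Big).$$

*Proof* For intervals of height $j>k$ define $\varphi_I=(1-\sigma_I)\varphi_{I^-}+\sigma_I\varphi_{I^+}$. These functions take values in $[0,\beta_0]$, and $\varphi=\varphi_{\rm root}$.

The gradient of $\varphi_I$ is a convex combination of those of $\varphi_{I^\pm}$, plus $(\varphi_{I^+}-\varphi_{I^-})\nabla\sigma_I$. Passing to height $j$ thus raises the gradient bound by at most $2\beta_0/(aD_j)$. By (13), all these gradients are bounded by $\beta=\beta_1+\beta_0/(24D_k)$. In the same way, the Hessian bound rises by at most

$$4\beta\|\nabla\sigma_I\|+\beta_0\|\nabla^2\sigma_I\|\leqslant K(\beta/D_j+\beta_0/D_j^2).$$

Summing over $j>k$ with (13) completes the proof. □

**Lemma 6** *Let $w,w'\in\mathbb R^M$ and $t=\|w-w'\|$.*

*(i) We have $\|\nabla R\|\leqslant Km^4$ and $\|\nabla R(w)-\nabla R(w')\|\leqslant K_\alpha\min\{t,t^\alpha\}$.*

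*(ii) If $\mu\geqslant0$ and $\|\mu\|\leqslant1$, then $\|\nabla(\mu^\top p)\|\leqslant\|\mu\|/24$ and $\|\nabla^2(\mu^\top p)\|\leqslant K$.*

*(iii) All entries of $\nabla R$ are nonnegative.*

*(iv) If $\|\nabla R(w)\|<1/3$, then either $w_{M/2}>aD_m$, or some $i$ has $p_i(w)>1/2$ and $w_i<1$.*

*Proof* 1. Unfolding (14) gives

$$R=\sum_{k=0}^m\ \sum_{I\text{ of height }k}\pi_I\,(\eta_I+W_k\sigma_I).$$

Lemma 5 applies to the inner sum with $\beta_l=K2^k/D_k^l$ for $l=0,1,2$. Since $2^k/D_k\leqslant(1+k)^3$, this sum has gradient bounded by $K(1+k)^3$ and Hessian bounded by $K(1+k)^3/D_k$. Hence $\|\nabla R\|\leqslant Km^4$ and

$$\|\nabla R(w)-\nabla R(w')\|\leqslant K\sum_{k\geqslant0}(1+k)^3\min\{1,t/D_k\}.$$

The minimum is at most $t/D_k$ and at most $(t/D_k)^\alpha$. As $D_k$ grows geometrically, (i) follows. Statement (ii) is Lemma 5 with $k=0$ and the constant functions $\mu_i$.

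2. Differentiating (14) and unfolding, we obtain

$$\nabla R=\sum_I\pi_I\big[\nabla\eta_I+(W_k+R_{I^+}-R_{I^-})\nabla\sigma_I\big],\tag{15}$$

where $k$ is the height of $I$. We have $W_k+R_{I^+}-R_{I^-}\geqslant akD_k$. Every term in (15) therefore has nonnegative entries, which proves (iii). Moreover, if $i$ is the gate of $I$, then

$$\partial R/\partial w_i\geqslant k\,\pi_I\min\{\sigma_I,1-\sigma_I\}.\tag{16}$$

3. Suppose $\|\nabla R(w)\|<1/3$. Descend from the root, always entering a half of largest weight. This gives intervals $I_m\supset\dots\supset I_0=\{i\}$, whose gates are distinct. By (16) and the Cauchy–Schwarz inequality,

$$1-p_i=\sum_{k=1}^m\pi_{I_k}\min\{\sigma_{I_k},1-\sigma_{I_k}\}\leqslant\Big(\sum_{k\geqslant1}k^{-2}\Big)^{1/2}\|\nabla R(w)\|<\frac12.$$

If $i=M$, then $\sigma_{\rm root}\geqslant p_M>0$, so $w_{M/2}>aD_m$.

Otherwise $i$ is the gate of an interval $I$, of height $k$ say. Since $i\in I^-$ and $p_i>0$, we have $\sigma_I<1$. Thus $w_i<2aD_k\leqslant4aD_{k-1}$. Suppose $w_i\geqslant1$. By (13), $w_i\in[D_j,4aD_j]$ for some $j\leqslant k-1$. The interval $J$ of height $j$ containing $i$ lies in $I^-$, so $\max J=i$. Then (15) gives

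$$\partial R/\partial w_i\geqslant\pi_J\,\eta'(w_i/D_j)=\pi_J\geqslant p_i>1/2,$$

a contradiction. Hence $w_i<1$. □

### 6.2 The nonsmooth function

We now spread each $w_i$ over a block of coordinates. Let $b\geqslant1$ be an integer, and let $x=(x_{il})$ with $1\leqslant i\leqslant M$ and $1\leqslant l\leqslant2b$. Define $w=Ex$ by

$$w_i=b^{-1/2}\sum_{l>b}x_{il}.$$

The matrix $E$ has nonnegative entries and orthonormal rows. Put

$$u_i(x)=6p_i(Ex)-\min_l\Big\{\sqrt b\,x_{il}+1+\frac l{2b}\Big\},\qquad H(x)=-R(Ex)+\|u(x)_+\|.$$

**Lemma 7** *There is $K_0\geqslant1$, depending only on $\alpha$, for which the following hold.*

*(i) $H$ is lower-$C^1$ with modulus $K_0\min\{t,t^\alpha\}$, and its subgradients are bounded by $L_0=\sqrt b+K_0m^4$. Moreover, $0\leqslant H(0)\leqslant5$ and $H(0)-\inf H\leqslant K_02^m$.*

*(ii) If $\operatorname{dist}(0,\partial H(x))<1/6$, then $(Ex)_{M/2}>aD_m$.*

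*(iii) There is $K_1$, depending only on $m$, with $g^\top x\geqslant-K_1$ for all $x$ and $g\in\partial H(x)$.*

*Proof* 1. For $\nu=(\nu_{il})\geqslant0$ write $\mu_i=\sum_l\nu_{il}$. Then $H$ is the maximum, over the compact convex set $\{\nu\geqslant0:\|\mu\|\leqslant1\}$, of the functions

$$H_\nu(x)=-R(Ex)+6\mu^\top p(Ex)-\sum_{i,l}\nu_{il}\Big(\sqrt b\,x_{il}+1+\frac l{2b}\Big).$$

These are affine in $\nu$. So every $g\in\partial H(x)$ has the form

$$g=-E^\top\nabla R(w)-\sqrt b\,\nu+6E^\top\nabla(\mu^\top p)(w)\tag{17}$$

with a maximizing $\nu$. The modulus and the subgradient bound follow from (M), Lemma 6(i),(ii), and $\|\nu\|\leqslant\|\mu\|$. At $x=0$ we have $R=0$, $p_1=1$, $u_1\leqslant5$, and $u_i<0$ for $i>1$. Also $H\geqslant-V_m$. This proves (i).

2. Let $\beta=\|E^\top\nabla R(w)+\sqrt b\,\nu\|$. Both summands have nonnegative entries, and $b\|\nu\|^2\geqslant\|\mu\|^2/2$. Hence

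$$\beta\geqslant\max\{\|\nabla R(w)\|,\ \|\mu\|/\sqrt2\}.$$

By (17) and Lemma 6(ii), $\|g\|\geqslant\beta-\|\mu\|/4\geqslant\beta/2$.

Suppose $\|g\|<1/6$. Then $\|\nabla R(w)\|<1/3$ and $\|\mu\|<1$. If $u(x)_+$ were nonzero, every maximizing $\nu$ would have $\|\mu\|=1$. So $u(x)\leqslant0$. Whenever $p_i>1/2$, this forces $\sqrt b\,x_{il}>1$ for all $l$, and therefore $w_i>1$. The second alternative of Lemma 6(iv) is excluded, which proves (ii).

3. Comparing a maximizing $\nu$ with $\nu=0$ gives $\sqrt b\,\nu^\top x\leqslant6$. The derivatives of $R$ and $\mu^\top p$ with respect to $w_i$ are bounded, and they vanish unless $0\leqslant w_i\leqslant5aD_m$. Multiplying (17) by $x$ yields (iii). □

Split each block into $b+1$ groups: first the single coordinates $l=1,\dots,b$, then its whole second half. Number the groups in this order, block after block. Let $\mathcal G_t$ be the union of the first $t$ groups, and let $\Pi_t$ set all coordinates outside $\mathcal G_t$ to zero. Put $\zeta=1/(4b^{3/2})$.

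**Lemma 8** *Let $1\leqslant t\leqslant M(b+1)$. If $|x_{il}|<\zeta$ for all $(i,l)\notin\mathcal G_{t-1}$, then $H=H\circ\Pi_t$ in a neighborhood of $x$.*

*Proof* The hypothesis defines an open set, so it suffices to prove equality at $x$. Let group $t$ belong to block $i$. Blocks before $i$ are not changed by $\Pi_t$.

For $j\geqslant i$ we have $|w_j|<\sqrt b\,\zeta<1/2$ at both $x$ and $\Pi_tx$. The functions $\eta_I$ and $\sigma_I$ which depend on these $w_j$ vanish at both points. Hence $R$ and $p$ take the same values at both.

Let $j>i$. Then $j\in I^+$ for the interval $I$ with gate $j-1\geqslant i$, and $\sigma_I=0$. Thus $p_j=0$, and $u_j<0$ at both points.

It remains to compare $u_i$. If group $t$ is the second half of block $i$, this block is unchanged. Otherwise group $t$ is a single coordinate $l$. For $l'>l$ we then have, at both points,

$$\sqrt b\,x_{il'}+\frac{l'}{2b}>\frac l{2b}+\frac1{4b}>\sqrt b\,x_{il}+\frac l{2b}.$$

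So the coordinates changed by $\Pi_t$ do not attain the minimum in $u_i$. □

## 7 A lower bound for all methods

We call an oracle *local* if its answer at $y$ depends only on $y$ and on the restrictions of $f$ and $h$ to arbitrarily small neighborhoods of $y$. Values together with subgradients of least norm are one example. A local oracle may even return whole subdifferentials. A *randomized method* chooses its queries and its output from a random seed and the previous answers. Oracles and methods are assumed measurable.

We say that $\omega$ *grows at least like a power* if, for some $\alpha,\kappa\in(0,1]$,

$$\omega(\lambda t)\geqslant\kappa\lambda^\alpha\omega(t)\qquad\text{for all }\lambda\geqslant1,\ t>0.\tag{18}$$

**Theorem 3** *Let $\omega$ satisfy (18). There is a constant $K$, depending only on $\alpha$ and $\kappa$, with the following property. Let $L,\Delta,\varepsilon,r>0$ satisfy*

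$$\Lambda:=\frac\Delta{\varepsilon\,\omega^{-1}(\varepsilon)}\geqslant K,\qquad L\geqslant K\varepsilon\log^4\Lambda,\qquad r\leqslant\frac\Delta{K\varepsilon\log^3\Lambda},\tag{19}$$

*and let $n$ be large enough in terms of these data. Consider any local oracle, and any randomized method on $\mathbb R^n$ which makes at most*

$$\frac{\Delta L^2}{K\varepsilon^3\omega^{-1}(\varepsilon)}$$

*calls. Then there are a coercive lower-$C^1$ function $f$ and a negative constant $h$, satisfying (H) with $\Omega=\mathbb R^n$ and $x^1=0$, for which the output is $(\varepsilon,r)$-critical with probability at most $1/4$.*

*Proof* 1. Fix $m$ and $b$, to be chosen in part 3. Put $d=2bM$ and $N=2^{m-1}b$. For $U\in\mathbb R^{n\times d}$ with orthonormal columns define

$$\Psi_U(y)=\max\{H(U^\top y),\ 2L_0(\|y\|-\bar r)\}.$$

This function is coercive and lower-$C^1$. It has the modulus and the gap bound of Lemma 7(i), and its subgradients are bounded by $2L_0$. We have $-V_m\leqslant H(x)\leqslant5+L_0\|x\|$. We can therefore choose $\bar r\geqslant\max\{D_m,100K_1\}$, independently of $n$ and $U$, so that the second branch is inactive for $\|y\|<\bar r/2$ and is the only active one for $\|y\|\geqslant3\bar r$.

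We claim that

$$\operatorname{dist}(0,\partial\Psi_U(z))\leqslant\tfrac1{20}\quad\Longrightarrow\quad\|z\|<3\bar r\ \text{ and }\ (EU^\top z)_{M/2}>aD_m.\tag{20}$$

Let $g\in\partial\Psi_U(z)$ with $\|g\|\leqslant1/20$. The first branch must be active, so $\|z\|<3\bar r$. If the second is inactive, Lemma 7(ii) applies directly. Otherwise

$$g=(1-\lambda)Ug'+2\lambda L_0z/\|z\|$$

with $g'\in\partial H(U^\top z)$ and $\lambda\in[0,1]$. Multiplying by $z/\|z\|$ and using Lemma 7(iii), we get $2\lambda L_0\leqslant\|g\|+2K_1/\bar r$. Hence

$$\|g'\|\leqslant\|g\|+3\lambda L_0\leqslant\tfrac52\|g\|+3K_1/\bar r<\tfrac16,$$

and Lemma 7(ii) proves (20).

2. Draw $U$ uniformly at random, independently of the seed. Consider a method with $N$ calls, adding idle calls if necessary, and regard its output as query $N+1$. Run it first in a modified experiment, where query $t$ is answered for the function obtained from $\Psi_U$ on replacing $H$ by $H\circ\Pi_t$.

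In this experiment, query $y^t$ depends only on the seed and on the columns of $U$ indexed by $\mathcal G_{t-1}$. Given these, any other column is uniform on the unit sphere of a subspace of dimension at least $n-d$. Its scalar product with $y^t$ has conditional second moment at most $\|y^t\|^2/(n-d)$.

Let $\mathcal E$ be the event that, for each $t\leqslant N+1$ with $\|y^t\|\leqslant4\bar r$, all coordinates of $U^\top y^t$ outside $\mathcal G_{t-1}$ have absolute value less than $\zeta$. By Markov's inequality and a union bound, $\mathcal E$ fails with probability at most

$$\frac{16(N+1)\,d\,\bar r^2}{(n-d)\zeta^2}.$$

This is at most $1/4$ for large $n$.

On $\mathcal E$, the function used to answer query $t$ coincides with $\Psi_U$ near $y^t$. For $\|y^t\|\leqslant4\bar r$ this is Lemma 8. Otherwise both functions equal the second branch. By locality and induction, on $\mathcal E$ the modified run is the true run on $\Psi_U$.

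The second half of block $M/2$ is group number $2^{m-1}(b+1)>N$. On $\mathcal E$, the output $y$ therefore satisfies $\|y\|>4\bar r$ or $(EU^\top y)_{M/2}<1/2$. In both cases, (20) shows that $y$ is farther than $D_m$ from every $z$ with $\operatorname{dist}(0,\partial\Psi_U(z))\leqslant1/20$. By Fubini's theorem, there is a fixed $U$ for which this happens with probability at least $3/4$ over the seed.

3. It remains to rescale. Put $t_0=\omega^{-1}(\varepsilon)$, $\ell=(20K_0/\kappa)^{1/\alpha}t_0$, and

$$f(y)=20\varepsilon\ell\,\Psi_U(y/\ell),\qquad h\equiv-1-\varepsilon r.$$

Then $f$ has the modulus

$$20\varepsilon K_0\min\{t/\ell,(t/\ell)^\alpha\}\leqslant\kappa\varepsilon\min\{t/t_0,(t/t_0)^\alpha\}\leqslant\omega(t).$$

The last inequality follows from concavity for $t\leqslant t_0$, and from (18) for $t\geqslant t_0$.

Let $m$ be the largest integer with $20\varepsilon\ell K_02^m\leqslant\Delta$, and let $b=\lfloor(L/(80\varepsilon))^2\rfloor$. Then $2^m\leqslant\Lambda$, and $\Lambda/2^m$ is bounded in terms of $\alpha$ and $\kappa$. For $K$ large enough, (19) gives $m,b\geqslant1$ and

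$$K_0m^4\leqslant\frac L{80\varepsilon},\qquad\ell D_m\geqslant r,\qquad N\geqslant\frac{\Lambda L^2}{K\varepsilon^2}.$$

So $f$ has gap at most $\Delta$ and subgradients bounded by $40\varepsilon L_0\leqslant L$. Since $h<-\varepsilon r$, condition (3) means $\operatorname{dist}(0,\partial\Psi_U(z/\ell))\leqslant1/20$. Part 2, applied to the rescaled method and oracle, completes the proof. □

Combining Theorems 2 and 3 determines the complexity.

**Corollary 2** *Fix $L$, $\Delta$ and a modulus satisfying (18). Consider all programs (1), in all dimensions, which satisfy (H) with $\Omega=\mathbb R^n$. Let $\varepsilon$ be small enough and $\omega^{-1}(\varepsilon)\leqslant r\leqslant1$. Then the least number of calls to a local first-order oracle which guarantees an $(\varepsilon,r)$-critical output with probability at least $1/2$ is*

$$\Theta\Big(\frac{\Delta L^2}{\varepsilon^3\,\omega^{-1}(\varepsilon)}\Big),$$

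*with constants depending only on $\alpha$ and $\kappa$. The deterministic Algorithm 2, with fixed $\gamma,\widetilde\gamma$ and any fixed $c_0\leqslant\omega(1)$, attains this order.*

*Proof* Let $t_0=\omega^{-1}(\varepsilon)\leqslant1$. By (18), $\omega(1)\geqslant\kappa t_0^{-\alpha}\varepsilon$, so $\log\Lambda=O(\log(1/\varepsilon))$. Hence (19) holds for small $\varepsilon$, and Theorem 3 gives the lower bound.

Concavity gives $\varepsilon\geqslant t_0\,\omega(1)\geqslant t_0c_0$. In Theorem 2 we thus have $r_*=\omega^{-1}(\theta\varepsilon/32)$. By (18), $t_0/r_*\leqslant(32/(\kappa\theta))^{1/\alpha}$. Since $S=O(\log(1/\varepsilon))$, the bound (12) has the stated order for small $\varepsilon$. □

*Remark 3* For $\omega(t)=\rho t^\alpha$ the complexity is $\Theta(\Delta L^2\rho^{1/\alpha}\varepsilon^{-3-1/\alpha})$. Relaxing the distance from $\omega^{-1}(\varepsilon)$ to $1$ saves at most a constant factor. The exponent equals $4$ in the weakly convex case and tends to infinity as $\alpha\to0$, in agreement with the impossibility result of [13]. By Remark 2, Algorithm 1 with fixed parameters already has the optimal order in $\varepsilon$ when $\alpha=1$.

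## 8 Hankel norm minimization

Let $G(x)=(A(x),B(x),C(x))$ be a continuous time system with tunable parameters $x$, and let $\mathcal S=\{x:A(x)\text{ stable}\}$. In [7, Proposition 3], the lower-$C^1$ property of the squared Hankel norm is obtained at controllable or observable realizations. Working with the Hankel operator itself removes this restriction and provides a modulus.

**Proposition 1** *Suppose $A,B,C$ have locally $\alpha$-Hölder first derivatives, and let $X\subset\mathcal S$ be compact. Then $\|G(\cdot)\|_H$ agrees near $X$ with a lower-$C^1$ function $f$ on $\mathbb R^n$ which has bounded subgradients and a modulus $\rho t^\alpha$.*

*Proof* The Hankel operator $\mathcal H(x)$ depends linearly on the impulse response $t\mapsto Ce^{At}B$, and its norm is at most the $L^1$ norm of that response. On stable triples, the map $(A,B,C)\mapsto Ce^{A\cdot}B\in L^1$ is smooth, since its derivatives of each order decay exponentially in $t$, locally uniformly. Hence $\mathcal H$ has a locally $\alpha$-Hölder derivative on $\mathcal S$ in operator norm.

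Choose $\chi\in C_c^\infty(\mathcal S)$ equal to $1$ near $X$, and extend $\chi\mathcal H$ by zero. Its derivative is bounded and globally $\alpha$-Hölder. Put

$$f(x)=\|\chi(x)\mathcal H(x)\|=\max_\xi\,\langle\xi,\chi(x)\mathcal H(x)\rangle,$$

where $\xi$ ranges over the weak-star compact unit ball of the dual space. These functions and their gradients in $x$ are jointly continuous. The gradients are bounded and $\alpha$-Hölder uniformly in $\xi$, so (M) applies. □

**Corollary 3** *Let $A,B,C$ be as in Proposition 1. Suppose the lower-$C^1$ function $h$ has a modulus proportional to $t^\alpha$ on each ball, and that $X=\{h\leqslant0\}$ is a compact subset of $\mathcal S$. Let $f$ be given by Proposition 1, and let $x^1\in X$. Then Algorithm 2 finds an $(\varepsilon,\varepsilon)$-critical point of $\min\{\|G(x)\|_H:h(x)\leqslant0\}$ in $O(\varepsilon^{-3-1/\alpha})$ calls. If $\alpha=1$, Algorithm 1 with fixed parameters does so in $O(\varepsilon^{-4})$ calls.*

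*Proof* By Lemma 1 and Proposition 1, (H) holds with a modulus proportional to $t^\alpha$. Apply Theorem 2 with $r=\varepsilon$. For $\alpha=1$, apply Theorem 1 with $r$ a small multiple of $\varepsilon$. □

*Remark 4* The spectral abscissa constraint used in the experiments of [7] is not locally Lipschitz in general, and is then not covered. Theorem 3 concerns general lower-$C^1$ programs, and we do not claim that Hankel programs are equally hard.

## 9 Conclusion

The convergence theorem of [7] has a finite counterpart under its original hypotheses, with all null steps counted. For moduli which grow at least like a power, a restart makes the algorithm optimal for small tolerances among all methods with a local oracle in unrestricted dimension. Two questions remain open. We do not know whether the bound $O(\varepsilon^{-4/\alpha})$ for fixed parameters is attained when $\alpha<1$. Nor do we know the exact complexity for moduli such as $1/\log(1/t)$, which violate (18).
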